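# PaCo: Limits of Pairwise Node Contexts in Bipartite Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph foundation models need node contexts that transfer between domains. ReCoG obtains them by replacing raw edges with top-$k$ lists under attribute, common-neighbor, and neighborhood-summary similarity. However, its analysis leaves open how much label information survives, and whether a better similarity would keep more. To answer this, we study **Pa**irwise **Co**ntext (**PaCo**) rules, which rank nodes by an arbitrary function of two neighborhoods, the attributes, and the neighbors' degrees. We work in a two-class user–item block model with $n$ nodes per side, expected degree $d$, and edge signal $\lambda$, where contexts link users to users. Put $\rho=\lambda^2(\log n+d\sqrt{\log n/n})$. If $k\le n^{1/5}$ and $k^5\rho\to0$, no predictor using a fixed number of such rules asymptotically beats reading the user's own attribute, even when almost all other labels are known. For fixed $k$ and $d\ge\sqrt{n\log n}$, common neighbors succeed as soon as $\rho\to\infty$, so no pairwise rule improves the order of their threshold. In particular, at every degree $d=n^\alpha$ with $0<\alpha<1$, there are targets on which a two-layer GCN over raw edges classifies every user from one shot, while ReCoG performs at chance.

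**Keywords:** Graph Neural Networks, Graph Pre-training, Stochastic Block Models, Lower Bounds

## 1 Introduction

Many graph learning systems discard the observed edges and propagate along similarity lists instead. Tong et al. [1] bring this idea to multi-domain pre-training. Their method, ReCoG, builds three top-$k$ contexts under criteria shared by all graphs. They prove that different mixing rates make shared affine reconstruction costly, and they give a family of regular graphs on which their contexts remove the difference.

Two of the three contexts are meant to preserve what the raw edges know. However, all three compare two nodes at a time, while a graph convolution pools weak evidence over many nodes. A poor similarity could be replaced by a learned one. We therefore ask how much the best possible similarity can preserve.

This question presents two challenges. First, an arbitrary score can create hubs, hash a neighborhood, or encode messages in the order of a list. Low homophily therefore does not imply low information. Second, a top-$k$ list depends on every node that failed to enter it, and these nodes together determine the hidden communities.

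We address the first challenge by reducing all rankings to sparse marks on pairs of nodes. For the second, we show that the information in all absent marks is dominated by that in polynomially many, in $k$, additional present marks. These involve so few nodes that hypercontractivity applies.

Our main contributions are as follows:

- **A lower bound for every pairwise rule.** In a bipartite block model, user–user contexts of size $k\le n^{1/5}$ add asymptotically nothing to a user's own attribute when $k^5\rho\to0$ (Theorem 2). The scores and the predictor have no computational restriction.
- **A matching rule.** For fixed $k$ and $d\ge\sqrt{n\log n}$, ReCoG's structural context attains the threshold $\rho\asymp1$ (Theorem 3). For attributes of constant strength, this threshold on $\lambda^2$ exceeds what raw edges need by a factor of order at least $\sqrt n/\log^{3/2}n$.
- **Consequences for ReCoG.** We give targets that cover its entire node-classification adaptation procedure, and targets on which its structural context creates a mixing mismatch (Section 6).

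## 2 Related Work

**Common neighbors and rewiring.** Sarkar et al. [2] show that common neighbors extract clusters in sufficiently dense block models, and add a cleaning step for sparser ones. Chaitanya et al. [3] prove that top-$k$ two-hop rewiring is perfectly homophilic for a fixed block matrix with a positive margin. Theorem 3 is a weak-signal statement of this kind. These works analyze particular scores, whereas Theorem 2 is a converse for all scores.

**Graphs built from high-dimensional mixtures.** Li and Schramm [4] cluster graphs obtained by thresholding inner products of Gaussian mixture samples. Their clustering lower bound is inherited from the latent mixture, and they ask for bounds that account for the information lost in forming the graph. Fernandez and Zhu [5] prove exact recovery in that model, and an obstruction from isolated vertices at large separation. Liu et al. [6] show when sparse spherical graphs are indistinguishable from Erdős–Rényi graphs, by analyzing one point's neighborhood given the others. We also leave one point out, but in a binary model whose kernel is arbitrary. We know of no earlier clustering lower bound that holds for every pairwise top-$k$ rule.

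**Information inequalities.** Lemma 5 combines hypercontractivity [7] with tensorized strong data processing [8]. Hadar et al. [9] use the latter to bound what a few bits reveal about a weak correlation. The principle that a few samples cannot see a hidden direction also underlies statistical query bounds [10]. Replacing channels one at a time by less noisy ones follows Polyanskiy and Wu [11]. We apply that device to a different comparison, which trades absent marks for present ones.

## 3 Preliminaries

Logarithms are natural, and "whp" means with probability $1-o(1)$ as $n\to\infty$. We write $\mathrm{TV}$, $\mathrm{KL}$, and $I$ for total variation, relative entropy, and mutual information.

**Graphs and relative contexts.** Let $\mathbf A$ be the adjacency matrix, $\mathcal N(i)$ a neighborhood, and $\mathbf X$ the attribute matrix. Let $\widehat{\mathbf A}$ be $\mathbf A+\mathbf I$ after symmetric degree normalization. ReCoG selects $k$ nodes for $i$ under each of three scores:

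- the attribute score $\cos(\mathbf x_i,\mathbf x_j)$;
- the structural score $\nu_{ij}=|\mathcal N(i)\cap\mathcal N(j)|$, among nonadjacent $j$ with $\nu_{ij}>0$;
- the semantic score $\cos((\widehat{\mathbf A}\mathbf X)_i,(\widehat{\mathbf A}\mathbf X)_j)$.

It then runs a frozen encoder over a weighted, symmetrized union of these selections.

**Standard inequalities.** On the uniform Boolean cube, let $T_\lambda f(y)=\mathbb Ef(Z)$, where the $Z_l$ are independent signs with means $\lambda y_l$. Hypercontractivity [7, Chapters 9–10] gives, for $q\ge2$,
$$\|T_\lambda f\|_q\le\|f\|_{1+\lambda^2(q-1)},\qquad \|f\|_q^2\le\sum_S(q-1)^{|S|}\hat f(S)^2. \tag{1}$$
Suppose the two conditional laws of an observation $O$ given a bit $\sigma$ are at TV distance $t$. Then
$$I(\sigma;O)\le t,\qquad\text{and}\qquad I(\sigma;O)\ge t^2/2\ \text{ if $\sigma$ is uniform}. \tag{2}$$
The first bound holds because the two laws share a component of mass $1-t$. The second is Pinsker's inequality.

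## 4 Method

### 4.1 Target Domain

Let $n$ be even, $p=d/n\le1/8$, $0\le\lambda\le1/4$, and $0\le\mu<1$. There are $n$ users and $n$ items.

- The user labels $\tau\in\{\pm1\}^n$ are uniform among balanced vectors. The item labels $y_l$ are independent uniform signs.
- Each user–item edge $(i,l)$ is present independently with probability $p(1+\lambda\tau_iy_l)$.
- Each user has an independent bit $\xi_i$, equal to $\tau_i$ with probability $(1+\mu)/2$.
- User $i$ has attribute $(2,\xi_i,0)/\sqrt5$, and every item has attribute $(0,0,1)$.

The signal parameter for contexts is
$$\rho=\lambda^2\Bigl(\log n+d\sqrt{\tfrac{\log n}{n}}\Bigr).$$

### 4.2 Pairwise Context Rules

The *public data* are $\mathbf X$, all item degrees, and any independent randomness. A *PaCo rule* assigns to users $i\ne j$ a score in $[-\infty,\infty)$. The score is an arbitrary function of $i$, $j$, $\mathcal N(i)$, $\mathcal N(j)$, and the public data.

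The context of $i$ is the ordered list of its $k$ highest-scoring users. Ties follow a public order, and users with score $-\infty$ are dropped. A *context system* $\mathcal C$ consists of all lists of a fixed number of rules.

ReCoG's three scores, restricted to users, are PaCo rules. So are the Jaccard and Adamic–Adar scores, and any network pre-trained elsewhere that compares two one-hop summaries.

### 4.3 Downstream Prediction

A support set contains the same number $s$ of uniformly chosen users from each class, where $0\le s<n/2$. The remaining users are test users. A *context predictor* is any function of $\mathcal C$, the public data, all item labels, and the labels and raw neighborhoods of the support users. It may read the whole context graph.

## 5 Theoretical Analysis

We first show that raw edges solve the task, and then locate the threshold for contexts. Appendix A proves the three theorems.

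**Raw edges pool weak evidence.**

**Proposition 1 (Raw propagation).** *If $d\lambda^2\mu^2/\log n\to\infty$, a two-layer ReLU GCN with three hidden units on raw edges outputs $\lambda\tau_i(1+o(1))$ at every user $i$, whp.*

*Proof.* Put $\theta=\sqrt{\log n/d}=o(\lambda\mu)$. By Bernstein's inequality, whp all degrees are $d(1+O(\theta))$, and for all $l$ and $i$,
$$\frac1d\sum_{j}A_{jl}\xi_j=\lambda\mu y_l+O(\theta),\qquad \frac1d\sum_{l'}A_{il'}y_{l'}=\lambda\tau_i+O(\theta).$$
Extend $\xi$ by zero on items, so that it is linear in $\mathbf X$. Then $(\widehat{\mathbf A}\xi)_l=\lambda\mu y_l+O(\theta)$. With $a=2/(\lambda\mu)$, let
$$g(t)=\mathrm{ReLU}(at+1)-\mathrm{ReLU}(at-1)-\mathrm{ReLU}(1).$$
This function clips $at$ to $[-1,1]$, so $g(\widehat{\mathbf A}\xi)$ equals $y_l$ at every item. Hence $(\widehat{\mathbf A}g(\widehat{\mathbf A}\xi))_i=\lambda\tau_i+O(\theta)$. ∎

**Pairwise comparisons discard this evidence.**

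**Theorem 2 (Limit of pairwise contexts).** *Suppose $1\le k\le n^{1/5}$ and $k^5\rho\to0$. For every context system and every context predictor, the expected test accuracy is at most*
$$\frac{1+\mu}{2}+o(1).$$
*If there are $\Omega(n)$ test users, this remains true when the predictor also receives $o(n)$ bits of arbitrary advice.*

Predicting $\xi_i$ already achieves $(1+\mu)/2$. The advice may depend on everything, including the test labels, so the bound also covers model selection.

**Common neighbors attain the limit.**

**Theorem 3 (Matching rule).** *Suppose $k$ is fixed, $d\ge\sqrt{n\log n}$, and $\rho\to\infty$. Then the structural context of a given user consists, whp, of $k$ users of its own class.*

In this range, copying the label of the first context node has accuracy $1-o(1)$ when $s=n/2-1$. For fixed $\mu\in(0,1)$, the best pairwise rule thus has threshold
$$\lambda^2\asymp\frac{\sqrt n}{d\sqrt{\log n}},\qquad\text{while raw edges succeed once}\qquad \lambda^2\gg\frac{\log n}{d}.$$

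**The obstruction depends only on overlaps.** We derive Theorem 2 from a more general *unit model*. It has $n$ units, each containing one or two nodes. Unit $u$ has a fixed finite coordinate set $\mathcal L_u$, and $|\mathcal L_u\cap\mathcal L_v|\le M$ for $u\ne v$.

Let $y$ be a uniform sign vector on the coordinates. Let the signs $\sigma_u$ be independent of each other and of $y$, with arbitrary biases. Given $(y,\sigma)$, the entries of all descriptors $Z_u\in\{\pm1\}^{\mathcal L_u}$ are independent, with means $\lambda\sigma_uy_l$, where $\lambda\le1/2$.

A rule scores nodes $i\in u$ and $j\in v$ by any function of $(i,j,Z_u,Z_v)$. As before, $\mathcal C$ collects the top-$k$ lists of a fixed number of rules. Put
$$\rho_M=\lambda^2(\log n+\sqrt{M\log n}),\qquad \mathcal F_u=\bigl(\mathcal C,\,y,\,(\sigma_v,Z_v)_{v\ne u}\bigr).$$

**Theorem 4 (Leave-one-out information).** *If $1\le k=O(n^{1/5})$ and $k^5\rho_M\to0$, then $\frac1n\sum_uI(\sigma_u;\mathcal F_u)\to0$, uniformly over the sets, biases, and scores.*

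## 6 Consequences

We apply these results to three questions. **Q1:** Can ReCoG fail where raw propagation succeeds? **Q2:** Do shared criteria give shared mixing rates? **Q3:** Can a better metric repair attribute contexts in high dimension?

### 6.1 Separation from Raw Edges (Q1)

Fix $\alpha\in(0,1)$ and $0<c<\min\{\alpha,1/2\}/5$. Take
$$d=n^\alpha,\qquad \mu=1/\log n,\qquad \lambda^2=\log^4n/d,\qquad k\le n^c.$$
By Proposition 1, a raw-edge GCN with a 1-shot nearest-prototype readout is correct on all users whp. We show that ReCoG, with any frozen encoder independent of the target and $\Omega(n)$ test users, has accuracy at most $1/2+o(1)$ on users.

First, whp no context joins a user to an item.

- Structural contexts cannot do so in a bipartite graph.
- Attribute cosines are at least $3/5$ within a side and zero across sides. SVD preprocessing preserves them, because $\mathbf X$ has unit rows and rank at most three.
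- By degree concentration, user summaries are $(0,0,1)+o(1)$, and item summaries are $(2,t_l,0)/\sqrt5+o(1)$ with $|t_l|\le1$. Semantic cosines are therefore at least $3/5-o(1)$ within a side and $o(1)$ across sides.

User representations thus depend only on $\mathbf X$, three PaCo rules, and the propagation weights. The selected configuration and the global calibration counts take $O(\log n)$ bits of advice. ReCoG's node-specific weights also use each user's degree, which can be encoded in the choices of two further rules. Since $k^5\rho\to0$, Theorem 2 applies.

### 6.2 Mixing across Domains (Q2)

Fix $k$ and let $\lambda=n^{-1/10}$. Compare $d=n^{4/5}$ with $d=n^{3/5}$. The second graph arises from the first by independent edge deletion. In both, whp every user has a fraction $(1-\lambda+o(\lambda))/2$ of raw neighbors with the opposite label.

In the first graph $\rho\to\infty$, so the expected cross-class fraction of structural selections is $o(1)$. In the second graph it is $1/2+o(1)$. To see this, note that a given user's list is nonempty whp, and apply Theorem 2 with $\mu=0$ and $s=n/2-1$ to two predictors. One copies the label of a random context node, and the other negates it.

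The mismatch removal shown for regular graphs in [1] therefore does not extend to structural contexts in general. They can turn equal raw mixing rates into rates $0$ and $1/2$.

### 6.3 Attribute Contexts in High Dimension (Q3)

Take single-node units with $\mathcal L_u=\{1,\dots,D\}$, so that $Z_u$ is a binary attribute vector and $M=D$. By Theorem 4, the $k$-nearest-neighbor graph under *any* similarity chosen independently of the data is uninformative when $k\le n^{1/5}$ and
$$k^5\lambda^2(\log n+\sqrt{D\log n})\to0.$$
Yet by Hoeffding's inequality, $\operatorname{sign}\langle Z_u,y\rangle$ classifies all nodes whp once $\lambda^2D\gg\log n$. A projection fitted to all rows, such as a truncated SVD, is not pairwise and is not covered here.

## 7 Conclusion

For user–user contexts of fixed size in bipartite block models with $d\ge\sqrt{n\log n}$, common neighbors already have the best threshold order of any pairwise rule. That threshold is polynomially worse than the one for raw edges. Closing the gap requires polynomially larger contexts, or information that does not pass through such comparisons.

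The results are asymptotic and do not contradict the benchmarks in [1]. We do not claim that the exponent in $k^5$ is optimal, and we prove no matching rule for $d<\sqrt{n\log n}$. Contexts across the two sides, and non-bipartite block models, remain open.

## A Supplementary Proofs

We prove three lemmas, followed by Theorems 4, 2, and 3. In the unit model with fixed signs, let $P_u^y$ be the law of $Z_u$ given $y$, and let $P_u^0$ be the uniform law. We write $Pf$ for the expectation of $f$ under $P$.

### A few samples do not bias a rare event

**Lemma 5.** *Let $v_1,\dots,v_r\ne u$, with repetitions allowed. Given $y$, draw $W_t\sim P^y_{v_t}$ independently. Let $f:\{\pm1\}^{\mathcal L_u}\to[0,1]$ depend on $W=(W_t)$. If $q\ge2$ and $\gamma=\lambda\sqrt q+\lambda^2r\sqrt{Mq}\le1/2$, then*
$$\mathbb E\bigl[\,|P_u^yf-P_u^0f|\ \big|\ W\bigr]\le9\gamma\,(P_u^0f+e^{-q}).$$

*Proof.* Condition on $W$. The $y_l$ remain independent, with means $b_l$. If $n_l$ of the samples contain coordinate $l$, then $|b_l|\le\tanh(n_l\operatorname{artanh}\lambda)\le\lambda n_l$. Hence
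$$\sum_{l\in\mathcal L_u}b_l^2\le\lambda^2r\sum_{l\in\mathcal L_u}n_l\le\lambda^2r^2M.$$
Draw $Z\sim P_u^y$ and put $\bar f=\mathbb Ef(Z)$.

*The mean.* The density of $Z$ relative to $P_u^0$ is $L=\prod_l(1+\lambda\sigma_ub_lz_l)$. By (1), $\|L-1\|_q^2\le e^{\gamma^2}-1\le2\gamma^2$. Hölder's inequality and $x^{1-1/q}\le e(x+e^{-q})$ give
$$|\bar f-P_u^0f|\le\sqrt2\,\gamma\,(P_u^0f)^{1-1/q}\le4\gamma(P_u^0f+e^{-q}). \tag{3}$$

*The fluctuation.* Given $Z$, the $y_l$ are generated by independent binary channels. Each has odds ratio $((1+\lambda)/(1-\lambda))^{\pm2}$, whatever its input law. For a $2\times2$ probability table with entries $\pi_{ab}$, Cauchy–Schwarz bounds the absolute correlation by
$$\frac{|\pi_{00}\pi_{11}-\pi_{01}\pi_{10}|}{(\sqrt{\pi_{00}\pi_{11}}+\sqrt{\pi_{01}\pi_{10}})^2},$$
which equals $\lambda$ here. The squared correlation is the ratio of the second derivatives of the output and input relative entropies, as functions of the input probability. Each channel therefore contracts KL by the factor $\lambda^2$.

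This contraction tensorizes. Let $\Pi$ be the product law of $Z$, let $\Pi'$ be any other input law, and use the same letters for the induced joint laws with $y$. By the chain rule and convexity,
$$\mathrm{KL}(\Pi'_y\|\Pi_y)\le\lambda^2\sum_l\mathbb E\,\mathrm{KL}(\Pi'_{z_l|y_{<l}}\|\Pi_{z_l})\le\lambda^2\sum_l\mathbb E\,\mathrm{KL}(\Pi'_{z_l|z_{<l}}\|\Pi_{z_l})=\lambda^2\mathrm{KL}(\Pi'_z\|\Pi_z).$$
We may assume $\bar f>0$ and take $\Pi'=(f/\bar f)\Pi$. Its input divergence is at most $\log(1/\bar f)$, and its output density is $P_u^yf/\bar f$. Pinsker's inequality yields
$$\mathbb E|P_u^yf-\bar f|\le\lambda\bar f\sqrt{2\log(1/\bar f)}\le\sqrt2\,\gamma(\bar f+e^{-q}).$$
By (3), $\bar f+e^{-q}\le3(P_u^0f+e^{-q})$. Adding the two estimates proves the lemma. ∎

### Absent marks can be traded for present marks

Let $(\sigma,Z)$ be a finite-valued random pair, $Q$ a law on a finite set, and $m(z,w)$ a finite-valued mark. Suppose $Q\{w:m(z,w)\ne0\}\le\delta<1$ for all $z$. Define two channels with input $z$.

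- Channel $\mathsf A$ draws $w\sim Q$ and outputs $(w,m(z,w))$, except that it replaces the mark by $0$ with probability $\delta$.
- Channel $\mathsf B$ outputs $(w,a)$, for $a\ne0$, with probability $\delta^{-1}Q(w)\mathbf 1\{m(z,w)=a\}$. Otherwise it outputs $\bot$.

**Lemma 6.** *For $N$ independent uses on the same input $Z$, we have $I(\sigma;\mathsf A^N)\le I(\sigma;\mathsf B^N)$.*

*Proof.* Let $\phi(x,x')=x\log(x/x')-x+x'\ge0$, so that KL is a sum of values of $\phi$. For input laws $\pi,\pi'$, put $\pi_{wa}=\pi\{z:m(z,w)=a\}$ and $\Phi_w=\sum_{a\ne0}\phi(\pi_{wa},\pi'_{wa})$. Then
$$\mathrm{KL}(\pi\mathsf B\|\pi'\mathsf B)\ge\delta^{-1}\sum_wQ(w)\Phi_w.$$

In $\mathsf A$, given $w$, the nonzero marks contribute $(1-\delta)\Phi_w$. Let $x,x'\le1-\delta$ be their total probabilities under $\pi$ and $\pi'$. The zero mark contributes
$$\phi(1-x,1-x')=\int_{x'}^x\frac{x-t}{1-t}\,dt\le\frac{1-\delta}{\delta}\int_{x'}^x\frac{x-t}{t}\,dt=\frac{1-\delta}\delta\,\phi(x,x').$$
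By the log-sum inequality, $\phi(x,x')\le(1-\delta)\Phi_w$. The total is at most $\Phi_w/\delta$, so $\mathrm{KL}(\pi\mathsf A\|\pi'\mathsf A)\le\mathrm{KL}(\pi\mathsf B\|\pi'\mathsf B)$.

It follows that $I(\sigma;\mathsf A)\le I(\sigma;\mathsf B)$ for every joint law of $(\sigma,Z)$. Now replace the $N$ uses one at a time, conditioning on the other outputs. ∎

### Sparse pairwise marks are uninformative

**Lemma 7.** *Fix a unit $u$ and the signs of the other units. For $v\ne u$, let $m_v(z,z_v)$ take at most $n^{O(1)}$ values. Suppose that for all $z$,*
$$\kappa_0(z):=\sum_{v\ne u}P_v^0\{m_v(z,\cdot)\ne0\}\le K.$$
*If $1\le K=O(n^{1/5})$ and $K^5\rho_M\to0$, then the laws of $O=(y,(Z_v,m_v(Z_u,Z_v))_{v\ne u})$ under $\sigma_u=+1$ and $\sigma_u=-1$ are at TV distance $o(1)$, uniformly.*

*Proof.* Fix $\varepsilon\in(0,1/4)$. Implicit constants may depend on it. Set
$$n_1=n-1,\quad \delta=\frac\varepsilon K,\quad N=\lceil n_1\log(1/\delta)\rceil,\quad J=\frac N{\delta n_1},\quad R=\Bigl\lceil\frac{2JK}\varepsilon\Bigr\rceil.$$
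Then $R=O(K^2\log2K)$, so $R^2\rho_M\to0$.

*Step 1: the number of marks barely depends on $y$.* Define $\kappa_y$ as $\kappa_0$ with $P_v^y$ in place of $P_v^0$. Call $z$ *good* for $y$ if $|\kappa_y(z)-\kappa_0(z)|\le\varepsilon/J$. Then $\kappa_y(z)\le2K$.

Apply Lemma 5 to each $v$, with $W=Z_u$ and $q=2\log n$. This gives $\mathbb E|\kappa_y(Z_u)-\kappa_0(Z_u)|=O(K\sqrt{\rho_M})$. So $Z_u$ is good except with probability $O(R\sqrt{\rho_M})=o(1)$.

*Step 2: passing to $\mathsf B$.* Fix $y$. Let $Q_y$ be the law of $w=(v,Z_v)$, with $v\ne u$ uniform. Use the marks $m_v(z,Z_v)$ for good $z$, and zero for other $z$. For large $n$, the probability of a nonzero mark is at most $2K/n_1\le\delta/2$, so Lemma 6 applies.

We can simulate $O$ from $y$ and $\mathsf A^N$. For each $v$, take the first output with index $v$. If there is none, draw a fresh $Z_v$ and assign mark zero. A nonzero mark is lost with probability at most $\delta+e^{-N/n_1}\le2\delta$. The simulation therefore fails with probability at most $4\varepsilon+o(1)$.

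Let $\mathsf B_{y,\pm}$ be the law of $\mathsf B^N$ given $y$ and $\sigma_u=\pm1$. Lemma 6 and (2), for a uniform $\sigma_u$, give
$$\mathrm{TV}(O_+,O_-)\le8\varepsilon+\sqrt{2\,\mathbb E_y\mathrm{TV}(\mathsf B_{y,+},\mathsf B_{y,-})}+o(1). \tag{4}$$

*Step 3: removing $y$ from the mass of $\bot$.* For every $z$, good or not, define a positive measure on single outputs. It gives mass $\delta^{-1}Q_y(w)\mathbf 1\{m_v(z,z_v)=a\}$ to $(w,a)$, for $w=(v,z_v)$ and $a\ne0$. It gives mass
$$\beta(z)=1-\frac{\kappa_0(z)}{\delta n_1}\in[0,1]$$
to $\bot$. Take its $N$-fold product, and keep only the outputs with at most $R$ entries other than $\bot$. Averaging over $z\sim P_u^y$ defines $\widetilde{\mathsf B}_{y,\pm}$. Averaging over $z\sim P_u^0$ defines $\widetilde{\mathsf B}_{y,0}$. Below, $\|\cdot\|$ is the $\ell_1$ norm.

For good $z$, the true mass of $\bot$ is at least $1/2$ and differs from $\beta(z)$ by at most $\varepsilon/N$. On the kept outputs, the new product measure is therefore at least $1-2\varepsilon$ times the true one. The expected number of entries other than $\bot$ is $J\kappa_y(z)\le\varepsilon R$, so the discarded outputs have true probability at most $\varepsilon$. Thus
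$$\mathbb E_y\|\mathsf B_{y,\pm}\wedge\widetilde{\mathsf B}_{y,\pm}\|\ge1-3\varepsilon-o(1). \tag{5}$$

*Step 4: the reference measure has little excess mass.* Let $f$ be an indicator on unit $v$ with $P_v^0f=x$. Since $P_v^yf=T_\lambda f(\sigma_vy)$, inequality (1) gives, for uniform $y$,
$$\|P_v^yf\|_R\le x^{1-\lambda^2R}\le n^{3\lambda^2R}(x+n^{-3}).$$
Minkowski's inequality then yields $\mathbb E_y\kappa_y(z)^r\le n^{3\lambda^2R^2}(\kappa_0(z)+n^{-2})^r$ for each fixed $z$ and $r\le R$. By the binomial theorem,
$$\mathbb E_y\|\widetilde{\mathsf B}_{y,0}\|=P_u^0\sum_{r\le R}\binom Nr\frac{\mathbb E_y\kappa_y^r}{(\delta n_1)^r}\beta^{N-r}\le e^{3R^2\rho_M+J/n^2}=1+o(1). \tag{6}$$

*Step 5: only $R$ samples remain.* A *pattern* specifies the positions, indices $v_t$, and marks $a_t$ of the $r\le R$ entries other than $\bot$. There are at most $n^{CR}$ patterns, for a constant $C$. A pattern contributes
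$$(\delta n_1)^{-r}\,\mathbb E|P_u^yf-P_u^0f|,\qquad f(z)=\beta(z)^{N-r}\prod_{t\le r}\mathbf 1\{m_{v_t}(z,W_t)=a_t\},$$
to $\mathbb E_y\|\widetilde{\mathsf B}_{y,\pm}-\widetilde{\mathsf B}_{y,0}\|$, where $W_t\sim P^y_{v_t}$.

The function $f$ depends on $y$ only through $W$. Lemma 5 therefore applies with $q=CR\log n$, and $\gamma=O(\sqrt{R\rho_M}+R^{3/2}\rho_M)=o(1)$. Summing over patterns and using $\delta n_1\ge1$,
$$\mathbb E_y\|\widetilde{\mathsf B}_{y,\pm}-\widetilde{\mathsf B}_{y,0}\|\le o(1)\bigl(\mathbb E_y\|\widetilde{\mathsf B}_{y,0}\|+1\bigr)=o(1). \tag{7}$$

For positive measures, $\|P-P'\|=\|P\|+\|P'\|-2\|P\wedge P'\|$. So (5)–(7) give $\mathbb E_y\|\mathsf B_{y,\pm}-\widetilde{\mathsf B}_{y,0}\|\le6\varepsilon+o(1)$. By (4), $\mathrm{TV}(O_+,O_-)\le8\varepsilon+\sqrt{12\varepsilon}+o(1)$. Let $\varepsilon\to0$. ∎

### From rankings to marks: proof of Theorem 4

Fix $\varepsilon\in(0,1/4)$ and put $K_0=k/\varepsilon$. The probability estimates below hold for each fixed sign vector. Constants in $O(\varepsilon)$ depend only on the number of rules.

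*Shortlists.* Consider a list owned by a node of unit $u$, and fix $Z_u$. The *key* $t(j)$ of a node $j$ is its score together with its position in the tie-breaking order. Distinct nodes never have equal keys. Define the reference rank
$$\mathrm{rk}(t)=\sum_{j\notin u}P^0\{t(j)>t\},$$
where the descriptor of $j$'s unit is uniform. Call $j\notin u$ *shortlisted* if $\mathrm{rk}(t(j))<K_0$.

The shortlist is an initial segment of the ranking of the nodes outside $u$. Each key value has reference mass at most one. Hence the shortlist's expected size under uniform descriptors lies in $[K_0,K_0+1]$.

*Marks.* Set $m_{uv}=0$ if no list owned by either of $u,v$ shortlists a node of the other. Otherwise, $m_{uv}$ records the following for every list owned by $u$ or $v$:

- which nodes of the other unit are shortlisted, with their rounded ranks $\lfloor n^4\mathrm{rk}\rfloor$;
- the relative order of the candidates in $u\cup v$, and which of them have score $-\infty$.

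This is a function of $(Z_u,Z_v)$ with $n^{O(1)}$ values. We now exclude three events.

*Collisions.* Fix a list and nodes $j,j'$ in two different units, neither of which is the owner's. Condition on the descriptors of the owner's unit and of $j$'s unit. Under the uniform law, the event that $t(j')>t(j)$ and their reference ranks differ by less than $n^{-4}$ has probability at most $n^{-4}$, by the definition of $\mathrm{rk}$.

Lemma 5, with $r=2$ and $q=4\log n$, bounds the true probability by $O(n^{-4})$. There are $O(n^3)$ triples. So whp no two such nodes share a rounded rank in any list.

*Short lists.* Call a list *short* if fewer than $k$ nodes are shortlisted. Given $y$ and the owner's descriptor, the shortlist size is a sum of independent variables in $[0,2]$. By Lemma 5 with $r=1$ and $q=2\log n$, its mean is at least $K_0/2$ except with probability $O(\sqrt{\rho_M})$. Since $k\le K_0/4$, a Chernoff bound gives
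$$\mathbb P(\text{short})\le O(\sqrt{\rho_M})+e^{-K_0/32}.$$
Call a unit *spoiled* if it owns a short list or has a node in the top $k$ of one. A short list spoils at most $k+1$ units. As $k\sqrt{\rho_M}\to0$ and $ke^{-k/(32\varepsilon)}\le32\varepsilon$, the expected fraction of spoiled units is $O(\varepsilon)+o(1)$.

*Hubs.* Put $\kappa_0^u(z)=\sum_{v\ne u}P_v^0\{m_{uv}(z,\cdot)\ne0\}$. Each $Z_u$ is marginally uniform, so $\sum_u\mathbb E\kappa_0^u(Z_u)=O(nK_0)$. Call $u$ a *hub* if $\kappa_0^u(Z_u)>K:=K_0/\varepsilon$. By Markov's inequality, the expected fraction of hubs is $O(\varepsilon)$.

*Decoding.* Fix $u$, and replace all marks $m_{uv}$ by zero when $u$ is a hub. The modified marks satisfy Lemma 7. For $O_u=(y,(\sigma_v,Z_v,m_{uv})_{v\ne u})$, inequality (2) gives $I(\sigma_u;O_u)=o(1)$.

Suppose there is no collision and $u$ is neither spoiled nor a hub. Then $O_u$ determines $\mathcal C$, as follows.

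- In a list owned by $u$, each of the top $k$ nodes is shortlisted or is the other node of $u$. Rounded ranks and recorded orders sort these nodes.
- In a list owned by $v\ne u$, the function $\mathrm{rk}$ and all keys outside $u$ are known. A node of $u$ that is not shortlisted is outside the top $k$. A shortlisted one is placed by its rounded rank and the recorded order.

Let $e_u$ be the probability that one of these three conditions fails, and let $h$ be binary entropy. Conditioning on the failure indicator gives
$$I(\sigma_u;\mathcal F_u)\le I(\sigma_u;O_u)+h(e_u)+e_u\log2.$$
The average of $e_u$ is $O(\varepsilon)+o(1)$. Average over $u$, use the concavity of $h$, and let $\varepsilon\to0$. ∎

### Making item degrees public: proof of Theorem 2

Draw a uniform matching between the two user classes. Its $n/2$ unordered pairs are the units. For $u=\{i,i'\}$ with $i<i'$, put $\sigma_u=\tau_i$. Given the matching, these signs are independent and uniform. Generate the support set by choosing $s$ units uniformly, which gives it the required law.

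Put $S_{ul}=A_{il}+A_{i'l}$. Whatever $\sigma_u$ and $y_l$ are, this is a sum of independent Bernoulli variables with parameters $p(1+\lambda)$ and $p(1-\lambda)$. Hence the array $S$ is independent of $(\sigma,y)$. It determines every item degree.

Condition on the matching, $S$, $\xi$, the support units, and the rules' randomness. Set
$$\mathcal L_u=\{l:S_{ul}=1\},\qquad Z_{ul}=A_{il}-A_{i'l}\quad(l\in\mathcal L_u).$$
Given $(\sigma,y)$, these entries are independent signs with means $\lambda'\sigma_uy_l$, where
$$\lambda'=\frac{\lambda}{1-p(1-\lambda^2)}\le2\lambda.$$
Both neighborhoods in unit $u$ are now functions of $Z_u$, and the public data are fixed. We are therefore in the unit model.

Each overlap $|\mathcal L_u\cap\mathcal L_v|$ is binomial with mean at most $4d^2/n$. So whp we may take $M=O(d^2/n+\log n)$, and then $\rho_M=O(\rho)$. Theorem 4 applies.

Given $\xi$, the signs remain independent. The bias of $\sigma_u$ has magnitude $2\mu/(1+\mu^2)$ if $\xi_i\ne\xi_{i'}$, which has probability $(1+\mu^2)/2$. Otherwise the bias is zero. Its expected magnitude is thus $\mu$.

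For a test unit $u$, the predictor's input $\mathcal G$ is a function of $\mathcal F_u$, and predicting either user's label amounts to predicting $\sigma_u$. By Pinsker's inequality, this succeeds with probability at most
$$\frac{1+|\mathbb E\sigma_u|}2+\sqrt{I(\sigma_u;\mathcal G)/2}.$$
A random test unit is uniform among all units, so averaging proves the first claim.

For the second claim, let $\mathcal T$ be the set of test units and $Y$ the advice. Independence of the signs and the chain rule give
$$\sum_{u\in\mathcal T}I(\sigma_u;\mathcal G,Y)\le I(\sigma_{\mathcal T};\mathcal G)+H(Y)\le\sum_{u\in\mathcal T}I(\sigma_u;\mathcal F_u)+o(n)=o(n).$$
Since $|\mathcal T|=\Omega(n)$, the same averaging applies. ∎

### The matching rule: proof of Theorem 3

Put $\bar\nu=d^2/n\ge\log n$, so that $\rho\le2\lambda^2\sqrt{\bar\nu\log n}$. It follows that $\lambda^2\bar\nu\to\infty$ and $\lambda^2d\gg\log n$.

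Fix a user $i$. Let $\Delta$ be the number of its neighbors with label $\tau_i$ minus the number with label $-\tau_i$. Whp, $\Delta\ge\lambda d/2$ and $|\mathcal N(i)|\le2d$. Condition on $\tau$, $y$, and such a neighborhood.

The counts $\nu_{ij}$ are independent over $j$. For $\tau_j=\pm\tau_i$ they are distributed as
$$\nu^\pm=V+\mathrm{Bin}(\Delta,p(1\pm\lambda)),$$
where $V$ is an independent sum of Bernoulli variables with the same law in both cases.

Couple $\nu^+$ to $\nu^-$ by turning each failure among the $\Delta$ trials into a success with probability $2p\lambda/(1-p(1-\lambda))\ge2p\lambda$. Except with probability $n^{-2}$, there are at least $\Delta/2$ failures. Given any such outcome of the trials, $\nu^+-\nu^-$ is binomial with mean at least $\lambda^2\bar\nu/2$. It therefore exceeds $g=\lfloor\lambda^2\bar\nu/4\rfloor$ with probability at least $1/2$.

Choose $\omega\to\infty$ with $\omega\le\sqrt n$ and $\log\omega=o(\rho)$. Let $F(t)=\mathbb P(\nu^-\ge t)$. Let $t_1$ be the largest integer with $F(t_1)\ge1/2$, and $t_0$ the smallest with $F(t_0)<\omega/n$.

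Since $\mathbb E\nu^-\le3\bar\nu$, Bernstein's inequality gives $t_0-t_1=O(\sqrt{\bar\nu\log n})$. Between these two points, $\log F$ falls by at least $\frac13\log n$. Sums of independent Bernoulli variables have log-concave mass functions, and hence log-concave tails. So for constants $c,c'>0$,
$$F(t_0+g)\le\frac\omega n\exp\Bigl(-cg\sqrt{\tfrac{\log n}{\bar\nu}}\Bigr)\le\frac\omega n\,e^{-c'\rho}=o(1/n).$$
On the other hand, $F(t_0-1)\ge\omega/n$, so the coupling gives
$$\mathbb P(\nu^+\ge t_0+g)\ge\tfrac12\bigl(\omega/n-n^{-2}\bigr).$$
Whp, no user of the opposite class reaches the positive score $t_0+g$, while at least $k$ users of the same class do. ∎
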